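# Continual Learning of Worst-Case Teachers: The Computational Benefit of Intermediate Task Similarity

Claude

*Autonomous unpublished manuscript*

## Abstract

Lee, Goldt and Saxe found that a student trained by SGD on two successive teachers forgets most at intermediate task similarity. We ask what similarity is worth to the best efficient learner, and find the opposite profile. Inputs are Gaussian. The second teacher is a two-layer erf network with arbitrary feature directions, bounded readouts of any sign, and weight norms in a fixed interval. The first teacher is obtained by turning each feature in an independent random direction until the overlap is $V$. Its readouts need only be comparably large.

For every fixed $0<V<1$, a tensor-network student learns both tasks in sequence, without forgetting, in time polynomial in the dimension, the width and the inverse error. If the dimension is large and the first teacher has already been learned, a two-layer student of twice the teacher's width suffices. It needs one batch of gradients, one projection and a new head, with a sample size linear in the dimension.

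At $V=0$ and $V=1$, correlational-query learners have superpolynomial worst-case cost. With polynomially large label noise and larger weight norms, the exponent of the dimension at these endpoints is unbounded for all statistical-query learners.

## 1 Introduction

A learner that meets tasks one after another should keep what it has learned and profit from it. Both depend on how the tasks are related. Lee, Goldt & Saxe (2021) made this dependence measurable by representing each task by a two-layer teacher, whose features and readouts can be varied separately. By integrating the dynamics of SGD, they found that forgetting peaks at intermediate feature similarity, and that similarity can harm long-term transfer. Later work traced the peak to the re-use of specialised units (Lee et al., 2022; Jarvis et al., 2025).

These findings concern one algorithm. They leave open how much a partly similar task could help a better one. The question is sharpest for teachers that are hard to learn on their own. Readouts of opposite signs can cancel all low-order correlations between input and label, and this leads to superpolynomial lower bounds (Diakonikolas et al., 2020; Goel et al., 2020). We show that one earlier task of intermediate similarity removes this obstacle, whatever the cancellations.

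**Main contributions.** All results assume Gaussian inputs and the teacher model (1)–(2) below.

- In large input dimension, a two-layer erf student that has learned the first teacher can learn any second teacher from $O(D)$ samples, at fixed similarity and accuracy. The sample size does not depend on the width (Theorem 1).
- For any dimension and width and any fixed $0<V<1$, both erf tasks can be learned from data alone in fully polynomial time, by a student that is not a two-layer network. The first task must give non-negligible weight to the units that the second uses. No other readout similarity is needed (Theorem 2).
- For query learners, this fails at both $V=0$ and $V=1$. It also fails at every $V$ if the tasks come in the opposite order and the earlier one cannot be revisited (Theorem 3).

Inputs are $x\sim N(0,I_D)$ with $D\ge3$. Task $\dagger$ comes first and task $\ddagger$ second. The teachers are
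$$f^\dagger(x)=\frac1M\sum_{m=1}^M v^\dagger_m\,g_m(u_m\cdot x),\qquad f^\ddagger(x)=\frac1M\sum_{m=1}^M v^\ddagger_m\,g_m(\theta_m\cdot x).\tag{1}$$
Here $g_m(t)=g(b_mt)$, with $g(t)=\operatorname{erf}(t/\sqrt2)$ and $1\le b_m\le R$. The readouts satisfy $|v_m^*|\le1$, where $*$ stands for either task. Labels are $y=f^*(x)$ plus independent $N(0,\sigma^2)$ noise, with $\sigma\ge0$.

The unit vectors $\theta_m$ are **arbitrary**: they may be clustered, linearly dependent or equal. The features of the first teacher are
$$u_m=V\theta_m+s\,z_m,\qquad s=\sqrt{1-V^2},\tag{2}$$
where the $z_m$ are independent and $z_m$ is uniform on the unit sphere of $\theta_m^\perp$. This is the fixed-overlap construction of Lee et al., applied unit by unit. If the $\theta_m$ are independent and uniform, it does not matter which teacher is generated from which. For arbitrary $\theta_m$ it does, and we return to this in Section 3.2.2.

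The generalisation error of a predictor $\hat f^*$ is $\epsilon^*=\frac12\|\hat f^*-f^*\|^2$, in Gaussian $L^2$. Forgetting is the increase of $\epsilon^\dagger$ after the switch, and transfer is the decrease of $\epsilon^\ddagger$. Our learners avoid forgetting simply by freezing the first predictor and adding capacity (Rusu et al., 2016). The difficulty lies in the transfer.

We write $\varepsilon\in(0,1/2)$ for the target error and set
$$k=\lceil(1+R^2)\log(8/\varepsilon)\rceil .$$
For fixed $R$ and $V$, the quantity $(2/V)^k$ is polynomial in $1/\varepsilon$. Learners know the scalar parameters of the problem.

### 1.1 Further Related Work

**Feature and readout similarity** have been analysed in linear teacher-student models (Hiratani, 2024). In nonlinear models, provable transfer is known for targets on a shared low-dimensional subspace (Damian et al., 2022) and for single-index targets (Jones-McCormick et al., 2025). It is also known for rank-one changes of the weights (Dayi & Chen, 2024) and for an added neuron (Boursier & Flammarion, 2026). Pretraining can also slow learning down (Nwemadji et al., 2026). In our setting every feature moves by a constant angle, and the geometry of the target is unrestricted.

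For **learning two-layer networks from a single task**, general ReLU algorithms take time $(D/\varepsilon)^{\mathrm{poly}(M)}$ (Chen & Narayanan, 2024). Faster algorithms restrict the target. They assume non-degenerate or perturbed features (Awasthi et al., 2021), positive readouts (Diakonikolas & Kane, 2024; Diakonikolas et al., 2026; Zheng, 2026), or few negative readouts (arXiv:2612.46329). Our teacher $\dagger$ has perturbed features, so its learnability is expected. To our knowledge, the polynomial-time guarantee for the unperturbed teacher $\ddagger$ is new.

Several of our **tools** are borrowed.

- Recursive compression of moment tensors is due to Liu & Li (2022) and Diakonikolas & Kane (2024). Zheng (2026) also uses an orthogonal tensor-train form with complex Hermite queries.
- Probing a tensor train from one side follows Hur et al. (2023).
- Leave-one-out bounds for perturbed tensor powers go back to Bhaskara et al. (2014).
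- Estimating a relevant subspace from averaged gradients is classical (Hristache et al., 2001).
- The lower bounds use the correlation method of Feldman et al. (2017), with hard links in the spirit of Damian et al. (2024).

The new ingredients are identity (5) and Lemma 3. They show that probes built from the old features cannot miss any part of the new teacher.

## 2 Transfer in the large input limit

In this section we assume, as Lee et al. do, that the student has converged on the first task. It therefore holds the $M$ hidden units $g_m(u_m\cdot x)$.

**Training.** After the switch, the student takes three steps.

1. *Gradients.* From $N$ samples of task $\ddagger$, it estimates the vectors
$$\gamma_m=\mathbb E\big[y\,\big(x\,g_m'(u_m\cdot x)-u_m\,g_m''(u_m\cdot x)\big)\big].$$
The first term is the gradient of the correlation between unit $m$ and the new labels. The second is a radial correction. Let $\hat\Gamma$ be the resulting estimate of $\Gamma=M^{-1/2}[\gamma_1,\dots,\gamma_M]$.
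2. *Projection.* Let $Q$ project onto the left singular vectors of $\hat\Gamma$ with singular value above a threshold $\lambda$. Let $p_m$ be the point of the unit ball nearest to $Qu_m/V$. The student adds $M$ units $g(w_m\cdot x)$, where
$$w_m=b_mp_m\big/\sqrt{1+b_m^2(1-\|p_m\|^2)}.$$
3. *Head.* It trains a new head on these units by projected online SGD.

The student ends with $K=2M$ hidden units. Its old units and old head are untouched.

**The order parameters.** Let $h_n$ be the orthonormal Hermite polynomials, and write $g_m=\sum_nc_{mn}h_n$ and $a_m^*=v_m^*/M$. We describe the teachers by their Hermite tensors,
$$F_n^\dagger=\sum_ma_m^\dagger c_{mn}\,u_m^{\otimes n},\qquad F_n^\ddagger=\sum_ma^\ddagger_mc_{mn}\,\theta_m^{\otimes n}.$$
Tensor norms are Euclidean, so $\|f^*\|^2=\sum_n\|F^*_n\|^2$. Without a superscript, $f$, $a_m$ and $F_n$ refer to task $\ddagger$.

**Task similarity.** All that this section needs from (2) is that the $u_m$ are unit vectors with
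$$|\theta_l\cdot u_m-V\,\theta_l\cdot\theta_m|\le\eta\quad\text{for all }l,m.\tag{3}$$
Under (2), spherical concentration gives (3) with probability at least $1-2M^2e^{-(D-1)\eta^2/2}$. The condition also tolerates errors of order $\eta$ in the learned directions.

### 2.1 Results

#### 2.1.1 An exact identity for the gradients

Gaussian integration by parts gives
$$\gamma_m=\mathbb E[g_m'(u_m\cdot x)\nabla f(x)]=\sum_la_l\,J_{lm}(\theta_l\cdot u_m)\,\theta_l,\qquad J_{lm}(t)=\sum_nn\,c_{ln}c_{mn}t^{n-1}.\tag{4}$$
Suppose that $\eta=0$, as happens when $D\to\infty$ at fixed $M$. For any orthogonal projector $\Pi$ on $\mathbb R^D$, substitution gives
$$\sum_ma_m\,\theta_m\cdot\Pi\gamma_m=\sum_n n\,V^{n-1}\,\|(\Pi\otimes I)F_n\|^2 .\tag{5}$$
The right side is a sum of squares, so the signs of the readouts cause no further cancellation.

Now let $V>0$, and let $\Pi$ project onto the orthogonal complement of the gradients. The left side vanishes, so $f$ depends only on the span of the $\gamma_m$. By (4), this span is orthogonal to every $z_m$. Projecting onto it removes the noise from the old features and keeps everything that the new task needs.

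A similar calculation bounds the initial transfer rate studied by Lee et al. When $\eta=0$, we have $\sum_ma_m\mathbb E[f\,g_m(u_m\cdot x)]=\sum_nV^n\|F_n\|^2$. By Cauchy–Schwarz, plain gradient flow from a zero head starts to reduce $\epsilon^\ddagger$ at rate at least $M(\sum_nV^n\|F_n\|^2)^2$. This does not imply that gradient flow converges. The projection step is what gives a full guarantee.

#### 2.1.2 Impact of task similarity

**Theorem 1.** *There are constants $c,C>0$, depending only on $R$, with the following property. Let $0<V\le1$, and suppose that the student's units satisfy (3) with $\eta\le c\,\varepsilon^{5/2}V^{2k}$. Then the three steps above, with a suitable $\lambda$ and*
$$C(1+\sigma^2)\,D\,\varepsilon^{-5}V^{-4k}$$
*samples of task $\ddagger$, give $\epsilon^\ddagger\le\varepsilon$ with probability at least $0.9$. Forgetting is zero.*

The proof is in Appendix B. Under (2), the hypothesis holds with probability $0.99$ once $D\ge C\varepsilon^{-5}V^{-4k}\log(2M)$. The width may therefore be far larger than $D$. Nothing is assumed about separation, conditioning or low-order correlations of the second teacher.

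## 3 Feature and Readout Similarity at Arbitrary Width

### 3.1 Wide Teachers and the Cost of Learning

Theorem 1 needs $D$ to be large compared with $1/\varepsilon$. A wide teacher with random signs has squared norm of order $1/M$, so learning it requires $\varepsilon\ll1/M$. This falls outside Theorem 1 when $M\gg D$, the regime in which Lee et al. compare features with readouts. The gradients may then span all of $\mathbb R^D$, and a linear projection removes nothing. We now drop the condition on $D$, and we also require the learner to learn the first task itself.

Running time counts real arithmetic operations, with singular value decomposition as a polynomial-time primitive. For lower bounds we use two standard query models.

- A *correlational query* asks for $\mathbb E[y\,\varphi(x)]$, where $\|\varphi\|\le1$.
- A *statistical query* asks for $\mathbb E[\varphi(x,y)]$, where $|\varphi|\le1$.

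Answers may be wrong by a tolerance $\tau\le1$, and the learner must succeed for all admissible answers. The cost of $q\ge1$ queries is $q/\tau^2$.

### 3.2 Results

#### 3.2.1 Intermediate Similarity

**Theorem 2.** *Let the teachers follow (1)–(2) with $0<V<1$. Suppose that $|v_m^\dagger|\ge\kappa|v^\ddagger_m|$ for all $m$, where $0<\kappa\le1$. There is a learner that sees samples of task $\dagger$ and then of task $\ddagger$, replays none of them, and attains $\epsilon^\dagger,\epsilon^\ddagger\le\varepsilon$ with zero forgetting. It succeeds with probability at least $0.9$ over the $z_m$, the samples and its own randomness. Its sample size and running time are at most*
$$\Big(\frac{DM(1+\sigma)}\kappa\Big)^{C}\Big(\frac2V\Big)^{Ck}\Big(\frac1{1-V}\Big)^{C\ell}.\tag{6}$$
*Here $C$ is absolute and $\ell\le k$. If $M\le D^p$, then $\ell$ is bounded in terms of $p$ alone. The bound (6) also holds for the cost in either query model.*

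*The same statement holds for ReLU units, with $b_m=1$ and $k=\lceil C\varepsilon^{-2/3}\rceil$.*

For erf units and fixed $V$ and $R$, the bound is polynomial in $D$, $M$, $1/\kappa$ and $1/\varepsilon$. For ReLU units it is polynomial in $D$ and $M$ at every fixed accuracy, with an exponent that does not depend on the accuracy. The predictors are tensor networks.

The two kinds of similarity enter very differently. The readouts enter only through $\kappa$, so they may be identical, orthogonal or opposite. The feature similarity $V$ controls the exponent of $1/\varepsilon$.

The proof, in Appendix C, applies the idea behind (5) to tensor powers. We cannot measure all of $F_n$, so we measure its contractions with a small space of probes. The powers $u_m^{\otimes r}$ would suffice if $\theta_l\cdot z_m$ vanished, but it is only of order $D^{-1/2}$. Each unrestricted factor added to the probes multiplies their number by at most $D$, and reduces this error by roughly $\sqrt D$. Any inverse-polynomial accuracy therefore has polynomial cost.

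#### 3.2.2 Orthogonal and Identical Tasks

**Theorem 3.** *For every integer $j\ge1$ and either query model, there are a width $M$, gains $b_m$, readouts $v^\dagger=v^\ddagger$ and an error $\varepsilon$ with the following property. Let $D\ge64(M+j)^2$, and let all $\theta_m$ equal one uniformly random unit vector. Consider any learner that attains $\epsilon^\ddagger\le\varepsilon$ with probability at least $2/3$.*

1. *If $V\le1/(8M)$, its cost is at least $c\min(1/V,\,D^{1/4})^j$, even if it is given the weights of teacher $\dagger$.*
2. *For every $V$, its cost is at least $c\min\big(1/(1-V),\,D^{j/4}\big)$, even if it may query both tasks in any order.*
3. *Suppose instead that $v^\ddagger=\pm v^\dagger$ with a random sign, and that all queries to $\ddagger$ precede all queries to $\dagger$. Then for every $V$ its cost is at least $cD^{j/4}$.*

*For correlational queries one may take $\sigma=0$, $M=j+1$, $R=2$ and $\varepsilon=C^{-j}$, with $c,C$ absolute. For statistical queries one may take $\sigma^2=D^{1/4}$, with $M,R,\varepsilon,c$ depending only on $j$.*

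The proof is in Appendix D.

For correlational queries, take $j=\lceil\log D\rceil$. Then $M$ and $1/\varepsilon$ are polynomial in $D$. The cost is $D^{\Omega(\log D)}$ at $V=0$ and at $V=1$, and polynomial at every fixed $V$ in between.

The two factors of (6) that depend on $V$ also have the right form. Since $j\asymp k$, part 1 matches $(2/V)^{Ck}$ up to the constant in the exponent when $D^{-1/4}\le V\le1/(8M)$. Part 2 shows that a power of $1/(1-V)$ is needed.

For statistical queries, fix $j$ and let $D$ grow. The exponent of $D$ is at least $j/4$ at the endpoints, whereas in between it is bounded by an absolute constant.

Finally, suppose that the arbitrary teacher comes first and its perturbed copy second. A learner can store samples of the earlier task, run Theorem 2 afterwards, and so obtain transfer backwards in time. Part 3 shows that query learners cannot do this efficiently without returning to the earlier task.

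## 4 Conclusion

Intermediate similarity is where SGD was observed to forget most. For worst-case erf teachers on Gaussian inputs, it is also where an earlier task has the greatest computational value. Orthogonal features say almost nothing about the target, and an identical task is as hard as the target. A partly similar task can be learned efficiently and still reveals the target.

Our guarantees use the independence of the perturbations in (2), and our lower bounds concern query models. We have not shown that plain SGD realises the full benefit. We also do not know whether the student in Theorem 2 can always be a two-layer network.

## A Gaussian Integrals

### A.1 Hermite Tensors

For a real tensor $S$ of order $n$, define
$$\pi_S(\zeta)=\langle S,\zeta^{\otimes n}\rangle/\sqrt{n!},\qquad H_n(S)(x)=\mathbb E_\xi\,\pi_S(x+\mathrm i\xi),\qquad \xi\sim N(0,I_D).$$
The pairing is bilinear, so both depend only on the symmetrisation $\operatorname{Sym}S$. For unit $\theta$, the classical integral formula for Hermite polynomials gives $H_n(\theta^{\otimes n})=h_n(\theta\cdot x)$. Such powers span the space $\mathrm{Sym}^n$ of symmetric tensors. Hence different orders are orthogonal, and
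$$\mathbb E[H_n(S)H_n(S')]=\langle\operatorname{Sym}S,\operatorname{Sym}S'\rangle,\qquad f^*=\sum_nH_n(F_n^*).$$

The monomials in $\zeta=x+\mathrm i\xi$ are orthogonal, with $\mathbb E|\zeta^\alpha|^2=2^{|\alpha|}\alpha!$. Applying this to $S$ and to $S\otimes S$ gives
$$\mathbb E|\pi_S(\zeta)|^2\le2^n\|S\|^2,\qquad \mathbb E|\pi_S(\zeta)|^4\le\tbinom{2n}n4^n\|S\|^4\le16^n\|S\|^4.\tag{A.1}$$

### A.2 Activations

Put $\rho_m=b_m/\sqrt{1+b_m^2}$. For standard normal $Z$, we have $\mathbb E\,g_m'(Z+t)=\sqrt{2/\pi}\,\rho_me^{-\rho_m^2t^2/2}$. Differentiating at $t=0$ gives $c_{mn}=\beta_n\rho_m^n$, where $\beta_n=0$ for even $n$ and
$$\beta_{2j+1}^2=\frac2\pi\binom{2j}j\frac{4^{-j}}{2j+1}.$$
Thus $\sum_n\beta_n^2=\frac2\pi\arcsin1=1$, and $|\beta_n|\ge\sqrt{2/\pi}/n$ for odd $n$. Since $1/2\le\rho_m^2\le e^{-1/(1+R^2)}$ and $\sum_m|a_m^*|\le1$, we obtain
$$|c_{mn}|\le1,\qquad |c_{mn}|\ge4^{-n}\ \text{ for odd }n,\qquad \sum_{n>k}\|F_n^*\|^2\le\varepsilon/8.\tag{A.2}$$

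For ReLU, $c_n^2=\binom n{n/2}2^{-n}/(2\pi(n-1)^2)\asymp n^{-5/2}$ for even $n\ge2$, and $c_n=0$ for odd $n\ge3$. So (A.2) holds with "even" in place of "odd" and $k=\lceil C\varepsilon^{-2/3}\rceil$.

For both activations, $1/\varepsilon\le2^k$ and $(\mathbb Ey^4)^{1/2}\le2(1+\sigma)^2$.

### A.3 Spherical Moments

The $2j$-th moment of one coordinate of a uniform unit vector in $\mathbb R^{D-1}$ is
$$\mu_j=\prod_{i=0}^{j-1}\frac{2i+1}{D-1+2i}.$$
In particular, $\mathbb E(\theta_l\cdot z_m)^{2j}\le\mu_j$. Let $N_j=\dim\mathrm{Sym}^j=\prod_{i<j}\frac{D+i}{i+1}$. Comparing factors gives
$$N_j\le2^j/\mu_j,\qquad N_j\le N_{j+1}\le DN_j.\tag{A.3}$$

## B Proof of Theorem 1

We have $|g_m'|\le R$ and $|g_m''|\le R^2$. For standard normals $Z,Z'$ with correlation $t$, we have $J_{lm}(t)=\mathbb E[g_l'(Z)g_m'(Z')]$ and $J_{lm}'(t)=\mathbb E[g_l''(Z)g_m''(Z')]$. Hence $|J_{lm}|\le R^2$ and $|J_{lm}'|\le R^4$ on $[-1,1]$.

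Set $\lambda=c_1\varepsilon^2V^{2k-2}$ and $\nu=c\,\varepsilon^{5/2}V^{2k}$. We choose $c_1$ small in terms of $R$, and then $c\le c_1$ small in terms of $c_1$ and $R$. Since $|f|\le1$,
$$\mathbb E\|\hat\Gamma-\Gamma\|_F^2\le2(1+\sigma^2)(R^2D+R^4)/N.$$
With the stated sample size, $\|\hat\Gamma-\Gamma\|_F\le\nu\le\lambda$ with probability at least $0.95$. Assume this event.

**The projection keeps the task.** By (4), $\Gamma$ is a sum of rank-one matrices of norms at most $|a_l|R^2$. Its nuclear norm is therefore at most $R^2$. Also $\|(I-Q)\Gamma\|_{\rm op}\le\lambda+\nu\le2\lambda$. The squared Frobenius norm is at most the product of the operator and nuclear norms, so
$$\Big|\sum_ma_m\theta_m\cdot(I-Q)\gamma_m\Big|\le\frac1M\sum_m\|(I-Q)\gamma_m\|\le\|(I-Q)\Gamma\|_F\le R\sqrt{2\lambda}.$$
Under (3), identity (5) holds up to an error $R^4\eta$, uniformly in $\Pi$. Taking $\Pi=I-Q$ gives
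$$\sum_nnV^{n-1}\|((I-Q)\otimes I)F_n\|^2\le R\sqrt{2\lambda}+R^4\eta .$$
Because $F_n$ is symmetric, $\|F_n-Q^{\otimes n}F_n\|^2\le n\|((I-Q)\otimes I)F_n\|^2$. Let $f_Q=\sum_nH_n(Q^{\otimes n}F_n)$. Using (A.2) for $n>k$,
$$\|f-f_Q\|^2\le V^{1-k}\big(R\sqrt{2\lambda}+R^4\eta\big)+\varepsilon/8\le\varepsilon/4.\tag{B.1}$$

**The projection removes the noise.** Let $e_m=u_m-V\theta_m$, so that $\|e_m\|\le2$. By (3) and (4), $|\gamma_l\cdot e_m|\le R^2\eta$ for all $l$. Thus
$$\lambda\|Qe_m\|\le\|\hat\Gamma^\top e_m\|\le R^2\eta+2\nu.$$
Projection onto the unit ball is a contraction that fixes $Q\theta_m$. Hence
$$\|p_m-Q\theta_m\|\le\frac{R^2\eta+2\nu}{\lambda V}\le\frac{\sqrt\varepsilon}{4R^2}.\tag{B.2}$$

**The new units represent the task.** For $\|p\|\le1$, define
$$\Phi_m(p)(x)=\mathbb E_Z\,g_m\big(p\cdot x+\sqrt{1-\|p\|^2}\,Z\big)=g\Big(\frac{b_m\,p\cdot x}{\sqrt{1+b_m^2(1-\|p\|^2)}}\Big).$$
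Its Hermite tensors are $c_{mn}p^{\otimes n}$. So $f_Q=\sum_ma_m\Phi_m(Q\theta_m)$, and the new units are the $\Phi_m(p_m)$. Moreover,
$$\|\Phi_m(p)-\Phi_m(p')\|^2\le\sum_nn^2c_{mn}^2\|p-p'\|^2\le2R^4\|p-p'\|^2,$$
because $\sum_nn^2c_{mn}^2=\mathbb E[g_m'^2]+\mathbb E[g_m''^2]$. By (B.1) and (B.2), $\|f-\sum_ma_m\Phi_m(p_m)\|\le\sqrt\varepsilon$. The head $a$ therefore has error at most $\varepsilon/2$.

**Training the head.** We use the following standard bound (Nemirovski et al., 2009). Take a convex objective on a ball of radius $B$, with unbiased gradients of second moment at most $G^2$. Then $N'$ steps of projected SGD with averaging and a suitable step size give expected excess $O(BG/\sqrt{N'})$ over the minimum on the ball.

The head $a$ lies in the ball of radius $B=M^{-1/2}$. On this ball all predictions are bounded by $1$, so we may take $G^2=M(4+\sigma^2)$. By Markov's inequality, $O((1+\sigma^2)/\varepsilon^2)$ fresh samples give excess at most $\varepsilon/2$ with probability $0.95$. The first predictor was never changed. ∎

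## C Proof of Theorem 2

We call a quantity *small* if it has a bound of the form (6). The proof treats both activations at once.

### C.1 Measurements and Chains

To *measure* $F_n^*$ on a subspace is to estimate its coordinates in an orthonormal basis $\psi_1,\dots,\psi_d$ with Euclidean error at most $\nu$. We fix $\nu$ in C.4.

The variable $y\operatorname{Re}\pi_{\psi}(x+\mathrm i\xi)$ has mean $\langle F_n^*,\psi\rangle$. By (A.1) and Cauchy–Schwarz, its second moment is at most $2(1+\sigma)^24^n$. We will make $O(k^2)$ measurements, all with $n\le2k+1$ and each from fresh samples. By Markov's inequality, $O(k^2d(1+\sigma)^216^k/\nu^2)$ samples per measurement make all of them succeed with probability $0.97$. Assume this event.

A *chain* is a sequence of subspaces
$$L_0=\mathbb R,\qquad L_i\subseteq L_{i-1}\otimes\mathbb R^D,\qquad \dim L_i\le M.$$
We store an orthonormal basis of $L_i$ by its coordinates in $L_{i-1}\otimes\mathbb R^D$. Its pairings with $\zeta^{\otimes i}$ can then be computed recursively in $O(iM^2D)$ operations. For $\mathrm{Sym}^j$ we use the normalised monomials as a basis. We only measure on tensor products of such spaces, so the estimators can be evaluated efficiently.

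Let $P_i$ project onto $L_i$, and put $\Delta_i=P_{i-1}\otimes I-P_i$. On tensors of order $n$, the projectors $\Delta_i\otimes I$ for $1\le i\le n$ are mutually orthogonal and sum to $I-P_n$. Hence
$$\|T-P_nT\|^2=\sum_{i=1}^n\|(\Delta_i\otimes I)T\|^2.\tag{C.1}$$

To *extend* a chain using $F_n^*$ and a probe space $E$ of tensors of order $n-i$, we measure $F_n^*$ on $(L_{i-1}\otimes\mathbb R^D)\otimes E$. We view the result as a matrix $\hat A$ with columns indexed by $E$. We let $L_i$ be the span of its top $M$ left singular vectors, or its whole range if the rank is smaller.

**Lemma 1.** *After such a step, $\|(\Delta_i\otimes P_E)F_n^*\|\le2\nu$, where $P_E$ projects onto $E$.*

*Proof.* The exact matrix $A$ has rank at most $M$, because $F_n^*$ is a sum of $M$ product tensors. By the Eckart–Young theorem, $\|(I-P_i)\hat A\|_F\le\|\hat A-A\|_F\le\nu$. So $\|(I-P_i)A\|_F\le2\nu$. ∎

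### C.2 Training on $\dagger$

Let $\ell_0$ be the least integer with $\mu_{\ell_0}\le10^{-4}M^{-3}$, and set $\ell=\min(\ell_0,k)$. This integer exists because $\mu_j\to0$ for $D\ge3$.

Suppose that $M\le D^p$. Since $\mu_j\le(2j/D)^j$, we have $\ell_0\le\lceil3p\rceil+1$ for all $D$ above a bound depending on $p$. Only finitely many pairs $(D,M)$ remain, so $\ell$ is bounded in terms of $p$.

If $\ell_0>k$, then $N_k\le10^42^kM^3$ by (A.3). In that case we measure $F_n^*$ on all of $\mathrm{Sym}^n$, for both tasks and all $n\le k$, and go directly to C.4.

From now on, let $\ell=\ell_0\le k$. By minimality and (A.3), $N_{\ell+1}\le10^4D^22^kM^3$.

**Lemma 2.** *With probability at least $0.98$, for each $r\in\{\ell,\ell+1\}$ there are tensors $d_m\in\mathrm{Sym}^r$ with $\langle d_m,u_l^{\otimes r}\rangle=\mathbf 1_{l=m}$ and $\|d_m\|\le\sqrt2\,s^{-\ell}$.*

*Proof.* Let $\Pi_m$ project onto $\theta_m^\perp$, and let $Y_m$ be the span of the $(\Pi_mu_l)^{\otimes\ell}$ with $l\ne m$. This space is independent of $z_m$.

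Let $\Sigma$ be the second-moment matrix of $z_m^{\otimes\ell}$. For an independent copy $z_m'$, we have $\|\Sigma\|_F^2=\mathbb E(z_m\cdot z_m')^{2\ell}=\mu_\ell$. Therefore
$$\mathbb E\|P_{Y_m}z_m^{\otimes\ell}\|^2=\mathbb E\operatorname{tr}(P_{Y_m}\Sigma)\le\sqrt{M\mu_\ell}\le\frac1{100M}.$$
By Markov's inequality and a union bound, with probability $0.98$ all the tensors $e_m=(I-P_{Y_m})z_m^{\otimes\ell}$ have $\|e_m\|^2\ge1/2$.

Each $e_m$ is symmetric and lies in $(\theta_m^\perp)^{\otimes\ell}$. Hence $\langle e_m,u_l^{\otimes\ell}\rangle$ is zero for $l\ne m$, and equals $s^\ell\|e_m\|^2$ for $l=m$. For $r=\ell$, take $d_m=e_m/(s^\ell\|e_m\|^2)$. For $r=\ell+1$, take $\operatorname{Sym}(d_m\otimes u_m)$. ∎

We build a chain $L^\dagger_1,\dots,L^\dagger_k$. At step $i$, choose $r\in\{\ell,\ell+1\}$ so that $n=i+r$ has the parity required in (A.2). Extend the chain using $F_n^\dagger$ and $E=\mathrm{Sym}^r$. Contracting the tensor in Lemma 1 with $d_m$ gives
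$$|a_m^\dagger c_{mn}|\,\|\Delta^\dagger_iu_m^{\otimes i}\|\le2\sqrt2\,s^{-\ell}\nu.$$
By (A.2) and (C.1), for every $0\le r\le k$,
$$\sum_m|a_m^\dagger|\,\|(I-P_r^\dagger)u_m^{\otimes r}\|\le\omega,\qquad \omega:=3Mk\,4^{2k+1}s^{-\ell}\nu.\tag{C.2}$$
For each $0\le n\le k$, we then measure $F_n^\dagger$ on $L_n^\dagger$. This gives $\hat F_n^\dagger\in L_n^\dagger$ with
$$\|\hat F_n^\dagger-F_n^\dagger\|^2\le\omega^2+\nu^2.\tag{C.3}$$

### C.3 Training on $\ddagger$

Put $\Lambda=(2/V)^k$ and $\delta=\varepsilon/(10^4k^2\Lambda)$. Let $\ell'$ be the least integer in $[0,k]$ such that $\mu_{\ell'+1}\le\delta^2$ or $\ell'=k$. By minimality and (A.3), $N_{\ell'}\le2^k/\delta^2$.

For $0\le r\le k$, define the probe space
$$E_r=L^\dagger_{r-j}\otimes\mathrm{Sym}^j,\qquad j=\min(r,\ell').$$
Its dimension is at most $M2^k/\delta^2$, which is small.

The features $\theta_m^{\otimes r}$ need not be close to $E_r$. The next lemma shows that $E_r$ nevertheless detects every bounded combination of them that is not negligible.

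**Lemma 3.** *Outside an event of probability $0.01$, (C.2) implies the following. Let $0\le r\le k$, and let $x_1,\dots,x_M$ be any vectors of norm at most $1$ in any Euclidean space. Then $X=\sum_ma_m\,x_m\otimes\theta_m^{\otimes r}$ satisfies*
$$\|X\|^2\le\Lambda\big(\|(I\otimes P_{E_r})X\|+100\delta+\omega/\kappa\big).$$

*Proof.* If $\ell'<k$, put
$$W=\sum_{l,m}|a_la_m|\,|\theta_l\cdot z_m|^{\ell'+1}.$$
Otherwise put $W=0$. In both cases $\mathbb EW\le\delta$, so $W\le100\delta$ with probability $0.99$. This event does not involve $r$ or the $x_m$.

We expand the $r$-th power of $\theta_m=(u_m-sz_m)/V$ and keep the terms with at most $j$ factors $z_m$. Define
$$t_m=u_m^{\otimes(r-j)}\otimes S_m,\qquad S_m=V^{-r}\sum_{i=0}^j\binom ri(-s)^i\operatorname{Sym}\big(u_m^{\otimes(j-i)}\otimes z_m^{\otimes i}\big).$$
Then $\|S_m\|\le\Lambda$. By the binomial theorem,
$$\langle\theta_l^{\otimes r},\theta_m^{\otimes r}-t_m\rangle=V^{-r}\sum_{i=j+1}^r\binom ri(\theta_l\cdot u_m)^{r-i}(-s\,\theta_l\cdot z_m)^i.$$
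This vanishes if $j=r$. Otherwise $j=\ell'<k$, and its absolute value is at most $\Lambda|\theta_l\cdot z_m|^{\ell'+1}$.

Let $\tilde t_m=P_{E_r}t_m$. Then $\|\tilde t_m\|\le\Lambda$ and
$$\|t_m-\tilde t_m\|\le\Lambda\,\|(I-P^\dagger_{r-j})u_m^{\otimes(r-j)}\|.$$
Using $|a_m|\le|a_m^\dagger|/\kappa$, $\sum_l|a_l|\le1$ and (C.2), we obtain
$$\sum_{l,m}|a_la_m|\,|\langle\theta_l^{\otimes r},\theta_m^{\otimes r}-\tilde t_m\rangle|\le\Lambda(W+\omega/\kappa).\tag{C.4}$$

Finally, expand one factor of $\|X\|^2$:
$$\|X\|^2=\sum_ma_m\langle X,x_m\otimes\tilde t_m\rangle+\sum_{l,m}a_la_m\langle x_l,x_m\rangle\langle\theta_l^{\otimes r},\theta_m^{\otimes r}-\tilde t_m\rangle .$$
Since $\tilde t_m\in E_r$, the first sum is at most $\Lambda\|(I\otimes P_{E_r})X\|$. The second is bounded by (C.4). ∎

The tensors $d_m$ and $t_m$ appear only in the analysis. The learner needs only the spaces $E_r$, which it knows from the first task.

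For each $1\le n\le k$, we build a new chain $L_1,\dots,L_n$. At step $i$ we extend it using $F_n^\ddagger$ and $E_{n-i}$. The tensor
$$X=(\Delta_i\otimes I)F_n=\sum_ma_m\,(c_{mn}\Delta_i\theta_m^{\otimes i})\otimes\theta_m^{\otimes(n-i)}$$
has the form required by Lemma 3. That lemma holds for all $x_m$ at once, so it does not matter that $\Delta_i$ depends on the data and on the $z_m$. Lemmas 1 and 3 give $\|X\|^2\le\Lambda(2\nu+100\delta+\omega/\kappa)$.

We then measure $F_n$ on $L_n$. For $n=0$ we simply measure the mean label. By (C.1), the resulting estimates satisfy
$$\|\hat F_n^\ddagger-F_n^\ddagger\|^2\le k\Lambda(2\nu+100\delta+\omega/\kappa)+\nu^2.\tag{C.5}$$

### C.4 Generalisation Error and Cost

Choose $\nu$ so that $\omega=\kappa\delta$. Then $\nu\le\delta$, and $1/\nu$ is small because $s^2\ge1-V$. The bounds (C.3) and (C.5) are at most $104k\Lambda\delta$, as is the bound $\nu^2$ in the case $\ell_0>k$. Summing over $0\le n\le k$ and using (A.2), both tasks satisfy
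$$\Big\|f^*-\sum_{n\le k}H_n(\hat F_n^*)\Big\|^2\le\varepsilon/4.$$

To obtain a predictor that can be evaluated efficiently, draw $\xi_1,\dots,\xi_T$ once and set
$$\hat f^*(x)=\frac1T\sum_{t=1}^T\sum_{n\le k}\operatorname{Re}\pi_{\hat F_n^*}(x+\mathrm i\xi_t).$$
Since $\|\hat F_n^*\|\le2$, (A.1) bounds its expected squared distance from $\sum_nH_n(\hat F_n^*)$ by $4(k+1)^22^k/T$. A small $T$ makes this squared distance at most $\varepsilon/4$ for both tasks, with probability $0.98$. Then $\epsilon^\dagger,\epsilon^\ddagger\le\varepsilon$.

The failure probabilities sum to at most $0.08$. All dimensions and sample sizes are small, which proves (6). The predictor $\hat f^\dagger$ is complete before the switch, so forgetting is zero.

It remains to treat the query models. Each measured coordinate equals $\mathbb E[y\,H_n(\psi)(x)]$, with $\|H_n(\psi)\|\le1$. So $d$ correlational queries of tolerance $\nu/\sqrt d$ implement a measurement. For statistical queries, clip $yH_n(\psi)$ at a level $B$ and divide by $B$. The bias is at most $2(1+\sigma)^24^n/B$, so $B$ and the inverse tolerance can both be taken small. ∎

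## D Proof of Theorem 3

The second teacher is $f_\theta(x)=F(\theta\cdot x)$, where $F=\frac1M\sum_mv_mg_m$ is odd, nonzero and bounded by $1$. We take $\varepsilon\le\|F\|^2/4$.

### D.1 A Hard Teacher for Correlational Queries

For $m=0,\dots,j$, set
$$\rho_m^2=\frac12+\frac m{4j},\qquad v_m=(-1)^m\binom jm\frac{2^{-j-1}}{\rho_m}.$$
Then $1\le b_m\le\sqrt3$ and $|v_m|\le1$. The Hermite coefficient of $F$ of order $2i+1$ is
$$\frac{\beta_{2i+1}}{2^{j+1}M}\sum_m(-1)^m\binom jm(\rho_m^2)^i.$$
The sum is a $j$-th finite difference. It vanishes for $i<j$, and has absolute value $j!\,(4j)^{-j}\ge(4e)^{-j}$ for $i=j$. So $F$ has no Hermite component of order at most $j$, and $\|F\|^2/4\ge C^{-j}$.

### D.2 A Hard Teacher for Statistical Queries

**Lemma 4.** *There is a nonzero finite linear combination $F$ of the functions $g(b\,\cdot)$, $b\ge1$, such that $\mathbb E[F^ih_n]=0$ for all $1\le i,n\le j$.*

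*Proof.* Let $\mathcal X$ be the space of odd functions in Gaussian $L^{2j}$. On $\mathcal X$, the conditions with $i+n$ odd hold automatically. Let $\Psi(F)$ be the vector of the remaining moments. By Hölder's inequality, $\Psi$ is a continuous polynomial map.

*A zero of $\Psi$.* By Lyapunov's convexity theorem, a non-atomic finite-dimensional vector measure can be split into any finite number of equal parts. Split $(0,\infty)$ into $2j$ sets, each carrying an equal share of the Gaussian integrals of $h_0,\dots,h_j$. Let $F_0$ take the values $\pm1,\dots,\pm j$ on these sets, and extend it as an odd function. Every level set has measure $1/(2j)$, and $h_1,\dots,h_j$ integrate to zero over it. So $\Psi(F_0)=0$.

*Its derivative is onto.* It suffices to show that the odd functions $F_0^{i-1}h_n$, with $i+n$ even, are linearly independent. Suppose that $\sum\lambda_{in}F_0^{i-1}h_n=0$. On $\{F_0=a\}$, this is a polynomial vanishing on a set of positive measure. Hence $\sum_i\lambda_{in}a^{i-1}=0$ for every $n$ and for $a=1,\dots,j$. This forces $\lambda=0$.

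*The span $\mathcal S$ of the $g(b\,\cdot)$ is dense in $\mathcal X$.* Suppose that an odd function $\phi$ in the dual space annihilates $\mathcal S$. Differentiating in $b$ gives
$$\int_0^\infty\phi(t)\,t\,e^{-(1+b^2)t^2/2}\,dt=0\quad\text{for all }b>1.$$
Uniqueness of the Laplace transform gives $\phi=0$.

By density, there is a finite-dimensional $\mathcal S_0\subset\mathcal S$ on which $D\Psi(F_0)$ is bijective. By the implicit function theorem, every $F_1$ close to $F_0$ has a small correction $F_2\in\mathcal S_0$ with $\Psi(F_1+F_2)=0$. Take $F_1\in\mathcal S$. The sum is close to $F_0$, so it is nonzero. ∎

The conditions are homogeneous, so we may rescale $F$ to make $|v_m|\le1$.

Relative to independent $x\sim N(0,I_D)$ and $y\sim N(0,\sigma^2)$, task $\ddagger$ has density
$$\mathcal L_\theta=\exp\big(yf_\theta/\sigma^2-f_\theta^2/(2\sigma^2)\big).$$
Its average over $x$, denoted $\mathcal L_0(y)$, does not depend on $\theta$. Integrating over $y$ and expanding the exponential gives
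$$\langle\mathcal L_\theta-\mathcal L_0,\mathcal L_{\theta'}-\mathcal L_0\rangle=\sum_{i\ge1}\frac{\operatorname{Cov}(f_\theta^i,f_{\theta'}^i)}{\sigma^{2i}\,i!}.\tag{D.1}$$
By Lemma 4, the covariances with $i\le j$ are at most $|\theta\cdot\theta'|^j$ in absolute value. The others are at most $1$.

### D.3 The Query Bounds

In both models, a query is a vector $\varphi$ of norm at most $1$ in a Hilbert space. Its exact answer on task $\ddagger$ is a *reference answer*, independent of $\theta$, plus $\langle\varphi,U_\theta\rangle$. For correlational queries, $U_\theta=f_\theta$. For statistical queries, $U_\theta=\mathcal L_\theta-\mathcal L_0$. By Section D.1 in the first case, and by (D.1) with $\sigma^2=D^{1/4}$ in the second,
$$|\langle U_\theta,U_{\theta'}\rangle|\le2|\theta\cdot\theta'|^j+2D^{-j/4}.$$

Suppose that two independent draws of $\theta$, conditioned on what the learner is given, satisfy
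$$\big(\mathbb E|\theta\cdot\theta'|^{2j}\big)^{1/2}\le\chi\quad\text{for some }\chi\ge D^{-j/4}.\tag{D.2}$$
For any fixed query,
$$\mathbb E\langle\varphi,U_\theta\rangle^2\le\|\mathbb E\,U_\theta\otimes U_\theta\|=\big(\mathbb E\langle U_\theta,U_{\theta'}\rangle^2\big)^{1/2}\le4\chi .$$
Fix the learner's randomness and run it on the reference answers. By Markov's inequality, all of them are within $\tau/2$ of the exact answers for task $\ddagger$, except with probability $16q\chi/\tau^2$.

The output $\hat f$ of this run does not depend on $\theta$. If it has $\epsilon^\ddagger\le\|F\|^2/4$, its squared cosine with $f_\theta$ is at least $1/2$. The same second-moment bound, applied to $f_\theta/\|F\|$, shows that this has probability at most $2\chi$. The learner therefore succeeds with probability at most $18q\chi/\tau^2$.

We also use that independent uniform unit vectors $\phi,\phi'$ in a space of dimension $d\ge D-M$ satisfy
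$$\big(\mathbb E|\phi\cdot\phi'|^{2j}\big)^{1/(2j)}\le\sqrt{j/d}\le D^{-1/4}/2.\tag{D.3}$$

**Part 1.** Give the learner $u_1,\dots,u_M$. Queries to $\dagger$ can then be answered exactly without revealing anything more.

Let $Z$ be the Gram matrix of the $z_m$. Since $\mathbb E\|Z-I\|_F^2\le M^2/(D-1)$, we have $Z\succeq I/2$ with probability at least $3/4$. On this event, the Gram matrix $G=V^2\mathbf 1\mathbf 1^\top+s^2Z$ of the $u_m$ satisfies $G\succeq I/4$.

The equations $\theta\cdot u_m=V$ determine the projection $p$ of $\theta$ onto the span of the $u_m$, and
$$\|p\|^2=V^2\,\mathbf 1^\top G^{-1}\mathbf 1\le4MV^2\le V/2.$$
The joint law is rotation invariant. Given the $u_m$, we therefore have $\theta=p+\sqrt{1-\|p\|^2}\,\phi$, with $\phi$ uniform on the unit sphere orthogonal to their span. By (D.3) and Minkowski's inequality, (D.2) holds with $\chi=\max(V,D^{-1/4})^j$. Thus $2/3\le1/4+18q\chi/\tau^2$, which proves the claim.

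**Part 2.** The teachers satisfy $\|f^\dagger-f^\ddagger\|\le R\sqrt{2(1-V)}$. The exact answers to any query on the two tasks differ by at most this amount. For statistical queries, this follows from the total variation distance between shifted Gaussians and $\sigma\ge1$.

If $\tau<2R\sqrt{2(1-V)}$, the cost is at least $1/(8R^2(1-V))$. Otherwise, a reference answer within $\tau/2$ for task $\ddagger$ is also admissible for task $\dagger$. We then use reference answers for both tasks. As $\theta$ is uniform, (D.2) holds with $\chi=D^{-j/4}$, and $2/3\le18q\chi/\tau^2$.

**Part 3.** Keep $v^\dagger$ fixed. The second teacher is $f_\theta$ or $-f_\theta=f_{-\theta}$, with equal probability. Let $\chi=D^{-j/4}$. Except with probability $32q\chi/\tau^2$, the reference answers to all queries to $\ddagger$ are admissible for both signs.

Answer the later queries to $\dagger$ exactly. The output is then the same for both signs. It cannot succeed for both, because
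$$\|\hat f-f_\theta\|^2+\|\hat f+f_\theta\|^2\ge2\|F\|^2.$$
Hence $2/3\le1/2+32q\chi/\tau^2$. ∎
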